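# Sharp limits of positive embeddings for incrementally stable monotone systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how conservative the linear programming test of Kawano and Forni is for systems $\dot x=-x+g\varphi(x)$ on $\mathbb R^n$, where $\varphi$ is nonexpansive in some norm and the dynamics are monotone for a proper polyhedral cone. Such systems are incrementally exponentially stable for every gain $0<g<1$. Even with the best constant embedding, of any size, the gain that the test certifies is $(2+o(1))/\sqrt n$ in the worst case. If the certifying cone must be proper, the worst case over strictly monotone systems lies between $1/(2n+1)$ and $1/(2n-1)$. For even $n$ we construct a cooperative plant for which no dynamic output feedback with at most $n/4$ measurements makes the test feasible at gains $g\ge 23/\sqrt n$. Transposing one inequality of the test removes the loss.

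## I. Introduction

Stability of a positive system can be certified by a linear function of the state. Kawano and Forni [1] carry this principle over to nonlinear systems $\dot x=f(x)$ that are monotone with respect to a polyhedral cone. They embed the variational dynamics into a positive system through $\delta z=K\delta x$ and look for a linear Lyapunov function in the new coordinates. The resulting conditions are

$$K\,\partial f(x)=P(x)K,\qquad \text{off-diag}(P(x))\ge0,\qquad v^\top P(x)\le-\lambda v^\top\qquad\text{for all }x, \tag{1}$$

with $\operatorname{rank}K=n$, $v>0$ and $\lambda>0$ [1, Theorem 4.5]. Their out-degree network theorem and their stabilization algorithm both work by producing a solution of (1). When the algorithm fails, they suggest adding rows to $K$. One might expect this to succeed eventually, since polyhedral Lyapunov functions are universal for switched linear systems [2], [3].

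This paper shows that adding rows is not enough, and measures the loss that remains. We consider $f(x)=-x+g\varphi(x)$, with $\varphi$ nonexpansive and $f$ monotone for a proper polyhedral cone. Stability holds for all $0<g<1$, and we ask how small $g$ must be for (1) to have a solution. The contributions are:

(i) The worst-case loss in gain is a factor $(\tfrac12+o(1))\sqrt n$. There is no loss for $n\le2$, and there is a loss for $n=3$.

(ii) If $\{x:Kx\ge0\}$ must be a proper cone, the worst-case loss over strictly monotone systems is between $2n-1$ and $2n+1$.

(iii) A loss of order $\sqrt n$ survives dynamic output feedback of any order with up to $n/4$ measurements, already for a cooperative plant.

Earlier lower bounds fix the cone or restrict the complexity of the Lyapunov function. For a fixed cone, linear Lyapunov functions are conservative [4], with a loss of up to a factor $n$ in discrete time [5]. Quadratic functions lose up to a factor $\sqrt n$ in discrete time [6], [7]. Polyhedral and polynomial functions of bounded complexity are not universal [3], [8]. None of these results bounds the power of (1), where both the cone and the size of $K$ are free. Jafarpour and Coogan [9] characterize contraction in the gauge norms of a cone and note that (1), by contrast, is a sufficient condition. They do not quantify the difference. Our asymptotically extremal examples in (i) pass their test for every $g<1$.

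The obstruction behind (i) and (iii) is that (1) produces a norm that embeds in $\ell_1$. The $\infty$-norm is known to be at distance asymptotic to $\sqrt{2n/\pi}$ from such norms [10]. To reach the sharp constant we construct a norm at distance $(1-o(1))\sqrt n$, and we control its matrix measures as well.

Section II gives a motivating example. Sections III and IV treat simple and proper cones, and Section V treats feedback design. The proofs are collected in the Appendix.

**Notation and mathematical preliminaries.** We write $\mathbf 1$ for the all-ones vector, $e_i$ for the canonical basis, $|\cdot|_r$ for the vector $r$-norm and $\|\cdot\|_r$ for the induced matrix norm. The rows of $K$ are $K_k^\top$. A matrix is *Metzler* if its off-diagonal entries are nonnegative.

The cone $\{x:Kx\ge0\}$ is *simple* if $\operatorname{rank}K=n$, and *proper* if it also has interior points. The dual of a cone $\mathcal K$ is $\mathcal K^*$. A matrix $A$ is *$\mathcal K$-Metzler* if $e^{tA}\mathcal K\subset\mathcal K$ for all $t\ge0$. These matrices form a closed convex cone that contains $\pm I$ and every $A$ with $A\mathcal K\subset\mathcal K$. A system is $\mathcal K$-monotone exactly when all its Jacobians are $\mathcal K$-Metzler [1, Theorem 4.3].

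For a norm $N$, let $N'(x;y)$ be its one-sided derivative at $x$ in the direction $y$, and let $\mu_N$ be its matrix measure. We use the standard equivalences

$$\mu_N(A)\le\gamma\iff N'(x;Ax)\le\gamma N(x)\ \ \forall x\iff N(e^{tA}x)\le e^{\gamma t}N(x)\ \ \forall x,\ \forall t\ge0 .$$

This property passes to limits in $A$ and to invariant subspaces. A *sum norm* is a norm of the form $N(x)=\sum_{k=1}^p|\xi_k^\top x|$.

## II. Motivating Example: Soft-Maximum Network

Let $n$ agents track a soft maximum of their states:

$$\dot x=-x+g\varphi(x),\qquad \varphi(x)=\mathbf 1\,\ln\sum_j e^{x_j}.$$

Here $\partial\varphi(x)=\mathbf 1y(x)^\top$, where $y(x)$ ranges over all positive probability vectors. The system is cooperative, and it contracts in the $\infty$-norm for $g<1$. With $K=I$, condition (1) requires $g\,v^\top\mathbf 1<v_j$ for every $j$. This forces $g<1/n$.

Now take $Kx=(x_1,\,x_2-x_1,\dots,x_n-x_1)$. Then $K\partial\varphi=PK$, where the first row of $P$ is $(1,y_2,\dots,y_n)$ and the other rows vanish. Since $\mathbf 1^\top P\le\mathbf 1^\top$, condition (1) now holds for every $g<1$.

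A change of cone has removed a loss of a factor $n$. A lower bound for (1) must therefore exclude all matrices $K$ at once.

## III. Simple Cones

### A. Certificates and Gain Margins

**Definition 3.1.** A $C^2$ map $\varphi:\mathbb R^n\to\mathbb R^n$ is *admissible* if there are a norm $\|\cdot\|$ and a proper polyhedral cone $\mathcal K$ such that every $\partial\varphi(x)$ is $\mathcal K$-Metzler and satisfies $\|\partial\varphi(x)\|\le1$. It is *strictly admissible* if, in addition, there are $a\in\operatorname{int}\mathcal K$ and $b\in\operatorname{int}\mathcal K^*$ such that every $\partial\varphi(x)-ab^\top$ is $\mathcal K$-Metzler.

Strictness is a uniform version of the strict $\mathcal K$-cooperativity of [11]. For admissible $\varphi$ and $0<g<1$, the system

$$\Sigma_g:\quad \dot x=-x+g\varphi(x)$$

is $\mathcal K$-monotone and contracts in $\|\cdot\|$ at rate $1-g$.

**Definition 3.2.** A *certificate at level $\gamma$* for a $C^1$ map $\varphi$ consists of a matrix $K\in\mathbb R^{p\times n}$ of rank $n$, a vector $v>0$ and Metzler matrices $P(x)$ such that

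$$K\,\partial\varphi(x)=P(x)K,\qquad v^\top P(x)\le\gamma v^\top\qquad\text{for all }x .$$

The number of rows $p$ is arbitrary. The infimum of the attainable levels is $\gamma(\varphi)$. The infimum over certificates whose cone $\{x:Kx\ge0\}$ is proper is $\gamma_+(\varphi)$.

The cone of a certificate need not be $\mathcal K$. Substituting $-I+gP$ for $P$ shows that

$$\Sigma_g\text{ satisfies (1)}\iff g\,\gamma(\varphi)<1,$$

and likewise with $\gamma_+$ for proper cones. So $\gamma(\varphi)$ is the factor by which the test reduces the range $0<g<1$. Allowing signed off-diagonal entries, as in [1, Corollary 4.6], does not change $\gamma(\varphi)$ (Lemma A.1).

### B. The Worst-Case Loss

We first show that (1) is at least as powerful as a constant quadratic contraction metric.

**Proposition 3.3 (quadratic metrics).** Suppose that $\partial\varphi$ is bounded and that $\mu_N(\partial\varphi(x))\le w$ for all $x$, where $N$ is a Euclidean norm. Then $\gamma(\varphi)\le w$.

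*Proof.* See Appendix B.

The main theorem shows that, in the worst case and to first order, nothing more can be gained.

**Theorem 3.4 (sharp loss).**

(a) Every admissible $\varphi$ on $\mathbb R^n$ satisfies $\gamma(\varphi)\le\frac12\sqrt n+\frac34$.

(b) For all large $n$ there are strictly admissible maps $\varphi_n$ on $\mathbb R^n$ with
$$\gamma(\varphi_n)\ge\left(\tfrac12-o(1)\right)\sqrt n .$$
The cone $\mathcal K$ of $\varphi_n$ has $O(n^{3/2})$ facets, and there is $e_0\in\operatorname{int}\mathcal K\cap\operatorname{int}\mathcal K^*$ such that
$$\partial\varphi_n(x)\,e_0=e_0,\qquad e_0^\top\partial\varphi_n(x)=e_0^\top\qquad\text{for all }x. \tag{2}$$

*Proof.* See Appendix C.

By (2), the linear function $e_0^\top\delta x$ is a Lyapunov function on $\mathcal K$ for every $g<1$, and the gauge test of [9, Theorem 5.4] holds in the same range. The loss therefore does not come from using a linear Lyapunov function. It comes from requiring decay on the whole orthant $\mathbb R^p_+$, including points outside the range of $K$. This requirement is adopted in [1] to avoid products of three unknowns.

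**Proposition 3.5 (low dimensions).** If $n\le2$, every admissible $\varphi$ has $\gamma(\varphi)\le1$. For $n=3$ there is a map $\varphi$, admissible for $\mathbb R^3_+$ and the $\infty$-norm, with $\gamma(\varphi)>1$.

*Proof.* See Appendix D.

## IV. Proper Cones

The certificates constructed for Proposition 3.3 have cone $\{0\}$. This is allowed in [1, Problem 6.1], but it says nothing about order. A certificate that also establishes monotonicity for a proper cone is more expensive.

**Theorem 4.1 (loss with a proper cone).** Let $n\ge2$.

(a) Every strictly admissible $\varphi$ on $\mathbb R^n$ satisfies $\gamma_+(\varphi)\le2n+1$.

(b) For every $\varepsilon>0$ there is a strictly admissible $\varphi$, with $\mathcal K=\mathbb R^n_+$, such that $\gamma_+(\varphi)\ge2n-1-\varepsilon$.

(c) For $n\ge3$ there is a strictly admissible $\varphi$ that satisfies (2), is nonexpansive in the $1$-norm, and has
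$$\gamma(\varphi)\le1,\qquad \gamma_+(\varphi)\ge\frac{n-1}{30}.$$

*Proof.* See Appendix E.

Part (b) adapts the known obstruction to linear Lyapunov functions [4], [5], so that a change of cone no longer avoids it. Part (c) has a different cause. That system is monotone, has a linear Lyapunov function on its cone, and passes [1, Corollary 4.6] with $K=I$ for every $g<1$. The loss of order $n$ arises solely because one matrix $P(x)$ has to certify both order and decay.

## V. Co-Design of Embedding and Controller

### A. Limits of Feedback

The algorithms of [1] choose the controller together with $K$. Consider the plant and controller

$$\dot x=-x+g\varphi(x)+Bu,\qquad y=Cx,\qquad \dot x_c=f_c(x_c,y),\qquad u=h_c(x_c,y), \tag{3}$$

where $g>0$, the maps $f_c,h_c$ are $C^1$, and $x_c$ has any finite dimension. Static feedback $u=Fx$ with $m$ inputs is the case $C=F$.

**Theorem 5.1 (loss under feedback).** Let $n=2d$. There is a map $\varphi$, strictly admissible for $\mathbb R^n_+$ and the $\infty$-norm, with the following property. For every $B$, every $C$ of rank at most $m<d$, and every controller, if the closed loop (3) satisfies (1), then

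$$g<\frac{8\sqrt d}{d-m}.$$

In particular, $g<23/\sqrt n$ when $m\le n/4$.

*Proof.* See Appendix F.

For $23/\sqrt n\le g<1$ and $m\le n/4$, the zero controller already makes this plant monotone and incrementally exponentially stable. Nevertheless [1, Algorithm 1] cannot return a solution, whatever the initialization and the number of rows. The order $1/\sqrt n$ is optimal, by Theorem 3.4(a) with the zero controller.

### B. A Test Without Loss

The in-degree network theorem [1, Theorem 4.10] rests on the transposed inequality $P(x)w\le-\lambda w$ with $w>0$. The next statement is a cone version of the classical converse theorem for polyhedral norms [2].

**Proposition 5.2 (transposed test).** Let $\varphi$ be admissible with cone $\mathcal K$, and let $\rho>1$. There are a matrix $K$ with $\{x:Kx\ge0\}=\mathcal K$ and Metzler matrices $P(x)$ such that $K\partial\varphi(x)=P(x)K$ and $P(x)\mathbf 1\le\rho\mathbf 1$ for all $x$.

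*Proof.* See Appendix G.

The transposed test thus certifies $\Sigma_g$ for every $g<1$, with the original cone and enough rows. For fixed $K$ and $w$ it is still linear in $P$ and in the feedback gain.

## VI. Conclusion

For the systems $\Sigma_g$, no choice of constant embedding reduces the worst-case loss of (1) below $(\frac12+o(1))\sqrt n$. With proper cones and strictly admissible maps, the worst-case loss is $2n+O(1)$. The transposed test has no loss, so the out-degree and in-degree inequalities of [1] differ greatly in strength.

Our upper bounds do not control the number of rows of $K$, and state-dependent embeddings are not covered. We do not know whether Theorem 4.1(a) holds without strictness.

## Appendix

### A. Three Lemmas

**Lemma A.1.** Call $(K,v,P)$ a *signed certificate* at level $\gamma$ if $\operatorname{rank}K=n$, $v>0$, $K\partial\varphi=PK$ and
$$v_lP_{ll}+\sum_{k\ne l}v_k|P_{kl}|\le\gamma v_l\qquad\text{for all }l\text{ and }x.$$
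A signed certificate at level $\gamma$ exists if and only if a certificate at level $\gamma$ exists. In that case some sum norm $N$ satisfies $\mu_N(\partial\varphi(x))\le\gamma$ for all $x$.

*Proof.* Every certificate is a signed certificate. Conversely, write $P=D+P_+-P_-$, where $D$ is diagonal and $P_\pm\ge0$ are the positive and negative off-diagonal parts. Then
$$\begin{bmatrix}K\\-K\end{bmatrix},\qquad\begin{bmatrix}v\\v\end{bmatrix},\qquad\begin{bmatrix}D+P_+&P_-\\P_-&D+P_+\end{bmatrix}$$
form a certificate.

The defining inequality says that $P$ has matrix measure at most $\gamma$ in the $v$-weighted $1$-norm. Since $Ke^{t\partial\varphi(x)}=e^{tP(x)}K$, the norm $N(z)=\sum_kv_k|K_k^\top z|$ has the required property. ∎

**Lemma A.2.** Let $\mathcal S\subset\mathbb R^{d\times d}$ be compact and convex, with nonempty interior. There is a $C^\infty$ map $\psi:\mathbb R^d\to\mathbb R^d$ whose Jacobians form a dense subset of $\mathcal S$.

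*Proof.* Let $M_0,M_1,\dots$ be dense in $\operatorname{int}\mathcal S$. Choose $\rho_i>0$ so that $\mathcal S$ contains the $\rho_i$-neighbourhood, in $\|\cdot\|_2$, of the segment $[M_0,M_i]$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For small $\epsilon_i>0$, the function $\chi_i(r)=\chi(r^{\epsilon_i})$ satisfies $r|\chi_i'(r)|\,\|M_i-M_0\|_2\le\rho_i$. With $c_i=3ie_1$, put
$$\psi(x)=M_0x+\sum_{i\ge1}\chi_i(|x-c_i|_2)\,(M_i-M_0)(x-c_i).$$
The summands have disjoint supports. On the $i$th support, $\partial\psi$ is within $\rho_i$ of $[M_0,M_i]$, and $\partial\psi(c_i)=M_i$. ∎

The next lemma is a real, rank-one form of the Bohnenblust–Karlin inequality [12].

**Lemma A.3.** Let $\|\cdot\|$ and $N$ be norms on a finite-dimensional space, and let $\gamma>0$. Suppose that $\mu_N(M)\le\gamma$ for every rank-one $M$ with $\|M\|\le1$. Then, after multiplying $N$ by a constant, $\|z\|\le N(z)\le e\gamma\|z\|$ for all $z$.

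*Proof.* Scale $N$ so that its minimum on $\{\|z\|=1\}$ is $1$, attained at $z_0$. Let $\ell$ have dual norm $1$ and satisfy $\ell^\top z_0=1$. Given $y$ with $\|y\|=1$, put $M=y\ell^\top$ and $c=\ell^\top y$.

Since $M^2=cM$, we have $e^{tM}-e^{-tM}=2\tau M$, where $\tau=\sinh(ct)/c\ge t$ (and $\tau=t$ if $c=0$). Apply this identity to $z_0$ and use the hypothesis for $\pm M$. This gives $tN(y)\le e^{\gamma t}$. Take $t=1/\gamma$. ∎

### B. Proof of Proposition 3.3

We discretize the Mehler kernel, which lifts a Euclidean contraction to a Markov operator on Gaussian space [13].

We may assume $N=|\cdot|_2$. Let $\|\partial\varphi\|_2\le\beta$ and $\varepsilon>0$. Fix $h>0$ so small that $r=(1+2hw+h^2\beta^2)^{1/2}$ is positive and $(r-1)/h<w+\varepsilon$. For every Jacobian $M$, the matrix $T=(I+hM)/r$ has $\|T\|_2\le1$.

Let $\xi$ be a standard Gaussian vector. Partition $\mathbb R^n$ into Borel sets $\Omega_1,\dots,\Omega_p$ with probabilities $\pi_k>0$, and put
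$$K_k=\mathbb E[\xi\,1_{\xi\in\Omega_k}],\qquad \phi(\xi)=K_k/\pi_k\quad\text{for }\xi\in\Omega_k .$$
A fine partition makes $\delta=\mathbb E|\xi-\phi(\xi)|_2$ arbitrarily small. The matrix $K$ does not depend on $M$.

Let $J$ have columns $\mathbb E[\operatorname{sgn}\xi\mid\xi\in\Omega_k]$, with the sign taken coordinatewise. Then $JK=\mathbb E[\operatorname{sgn}(\xi)\phi(\xi)^\top]$ is within $\sqrt n\,\delta$ of $\sqrt{2/\pi}\,I$ in $\|\cdot\|_2$. Hence, for small $\delta$, the matrix $K$ has the left inverse $K^-=(JK)^{-1}J$, whose columns have length at most $2\sqrt n$.

Given $M$, put $\xi'=T^\top\xi+(I-T^\top T)^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then $\xi'$ is standard Gaussian, and
$$Q_{kl}=\Pr(\xi\in\Omega_k\mid\xi'\in\Omega_l)$$
defines a column-stochastic matrix. The $k$th rows of $KT$ and $QK$ are $\mathbb E[\xi'1_{\xi\in\Omega_k}]^\top$ and $\mathbb E[\phi(\xi')1_{\xi\in\Omega_k}]^\top$. So the lengths of the rows of $R=KT-QK$ sum to at most $\delta$, and $\|RK^-\|_1\le2\sqrt n\,\delta$.

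The matrix $P=\big(r(Q+RK^-)-I\big)/h$ satisfies $KM=PK$. Its matrix measure in the $1$-norm is at most $\big(r(1+2\sqrt n\,\delta)-1\big)/h$. For small $\delta$ this is below $w+\varepsilon$, uniformly in $M$. Lemma A.1 completes the proof. ∎

### C. Proof of Theorem 3.4

**Part (a).** By John's theorem [14], there are coordinates in which $|x|_2\le\|x\|\le\sqrt n\,|x|_2$. Every Jacobian $M$ then satisfies $\|M\|_2\le\sqrt n$ and $\|M^2\|_2\le\sqrt n$. With $W=[M\ \ M^\top]$,
$$(M+M^\top)^2=M^2+(M^\top)^2+WW^\top,\qquad W^\top W=\begin{bmatrix}M^\top M&(M^\top)^2\\M^2&MM^\top\end{bmatrix}.$$
Thus $\|WW^\top\|_2\le n+\sqrt n$, and
$$\|M+M^\top\|_2^2\le n+3\sqrt n\le\left(\sqrt n+\tfrac32\right)^2 .$$
Proposition 3.3 applies with $w=\frac12\sqrt n+\frac34$.

**Part (b).** We construct two sets of unit vectors that are almost orthogonal to each other, but on which every linear form has almost the same distribution of absolute values.

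*Step 1: a tight frame.* Let $q\equiv3\pmod4$ be prime, and put $s=q+1$ and $d=q^2+q+1$. The projective plane of order $q$ has $d$ points and $d$ lines. Each line has $s$ points, each point lies on $s$ lines, and two lines meet in one point. Paley's construction gives a Hadamard matrix of order $s$.

Index the coordinates of $\mathbb R^d$ by the points. On each line, place the $s$ rows of the Hadamard matrix, divided by $\sqrt s$, in the manner of the Steiner frames of [15]. This gives a set $\mathcal U$ of $L=ds$ unit vectors with
$$|u^\top u'|\le1/s\quad(u\ne u'),\qquad\sum_{u\in\mathcal U}uu^\top=sI .$$

*Step 2: a balanced partition.* Let $\epsilon=(\epsilon_u)_{u\in\mathcal U}$ be independent uniform signs. We use two standard facts.

- For $J$ vectors $a_j$ of length at most $\rho$, we have $\mathbb E\max_j|a_j^\top\epsilon|\le\rho\sqrt{2\ln(2J)}$.
- For bounded $T\subset\mathbb R^L$, the contraction principle [16, Theorem 4.12] gives $\mathbb E\sup_{t\in T}\big|\sum_u\epsilon_u|t_u|\big|\le2\,\mathbb E\sup_{t\in T}|\epsilon^\top t|$.

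Let $U$ have rows $u^\top$. The orthogonal projector onto its range is $\Pi=UU^\top/s$, and the rows of $\Pi$ have length $s^{-1/2}$. Put
$$X_1=\sup_{|U\xi|_1\le1}\Big|\sum_u\epsilon_u|u^\top\xi|\Big| .$$
Since $\epsilon^\top U\xi=(\Pi\epsilon)^\top U\xi$, the two facts give
$$\mathbb EX_1\le2\,\mathbb E|\Pi\epsilon|_\infty\le2\sqrt{2\ln(2L)/s}.$$
This is the halving argument of Talagrand [17]; see also [18].

Next, let $X_2$ be the maximum of $L^{-1}|\sum_{u\in H}\epsilon_u|$ over all sets $H=\{u\in\mathcal U:|u^\top\xi|>t\}$ with $\xi\in\mathbb R^d$ and $t\in\mathbb R$. These sets include $\mathcal U$ itself. Each is cut out by a union of two half-spaces, so by the Sauer–Shelah lemma there are at most $(L+1)^{2d+2}$ of them. The first fact gives $\mathbb EX_2=O(\sqrt{d\ln L/L})$.

We can therefore fix signs with $X_1+X_2\le\delta_0=O(\sqrt{\ln q/q})$. Take $q$ so large that $\delta_0\le\frac12$, and let $\mathcal U_\pm=\{u:\epsilon_u=\pm1\}$. Draw $u\in\mathcal U_+$ and $w\in\mathcal U_-$ independently and uniformly. For $\xi\ne0$, put $\alpha=|\xi^\top u|$ and $\beta=|\xi^\top w|$.

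Both $\Pr(\alpha>t)$ and $\Pr(\beta>t)$ are within $2\delta_0/(1-\delta_0)$ of $|H|/L$. Both $\mathbb E\alpha$ and $\mathbb E\beta$ are within a factor $(1+\delta_0)/(1-\delta_0)$ of $|U\xi|_1/L$. So, with $\delta=8\delta_0$, every $\xi\neq0$ satisfies $\mathbb E\beta>0$ and
$$\sup_t|\Pr(\alpha>t)-\Pr(\beta>t)|\le\delta,\qquad\mathbb E\alpha\ge(1-\delta)\,\mathbb E\beta. \tag{4}$$

*Step 3: approximate exchangeability.* We claim that, for every $\xi$,
$$\mathbb E[\alpha1_{\alpha\ge\beta}]\ge\left(\tfrac12-2\delta\right)\mathbb E\max(\alpha,\beta). \tag{5}$$
Start from the pointwise identity
$$2\alpha1_{\alpha\ge\beta}-\max(\alpha,\beta)=(\alpha-\beta)+\beta1_{\beta\le\alpha}-\alpha1_{\alpha<\beta}.$$
Let $\beta'$ be an independent copy of $\beta$, and put $\kappa=\mathbb E[\beta1_{\beta<\beta'}]=\mathbb E[\beta'1_{\beta'<\beta}]$. Conditioning on $\beta$ and using (4) gives
$$\mathbb E[\beta1_{\beta\le\alpha}]\ge\kappa-\delta\,\mathbb E\beta .$$
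By (4), the probabilities that $\alpha$ and $\beta'$ lie in a given interval differ by at most $2\delta$. Hence
$$\mathbb E[\alpha1_{\alpha<\beta}]=\mathbb E\int_0^\beta\Pr(t<\alpha<\beta\mid\beta)\,dt\le\kappa+2\delta\,\mathbb E\beta .$$
Finally, $\mathbb E(\alpha-\beta)\ge-\delta\,\mathbb E\beta$. The identity therefore has expectation at least $-4\delta\,\mathbb E\beta\ge-4\delta\,\mathbb E\max(\alpha,\beta)$, which proves (5).

*Step 4: a bound for all sum norms.* Since $\mathbb E\beta>0$ for $\xi\ne0$, the set $\mathcal U_-$ spans $\mathbb R^d$. Define the norm
$$\|z\|=s\max_{w\in\mathcal U_-}|w^\top z| .$$
Every $u\in\mathcal U_+$ has $\|u\|\le1$. For $u\in\mathcal U_+$, $w\in\mathcal U_-$ and $\sigma=\pm1$, put
$$M_{u,w,\sigma}=\frac{\sigma q}{1+\sigma w^\top u}\,uw^\top .$$
The denominator is at least $q/s$, so $\|M_{u,w,\sigma}\|\le1$. Moreover, $M_{u,w,\sigma}(u+\sigma w)=qu$.

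Suppose that a sum norm $N=\sum_k|\xi_k^\top\cdot|$ satisfies $\mu_N(M_{u,w,\sigma})\le\gamma'$ for all these matrices. Then
$$q\,N'(u+\sigma w;u)\le\gamma'\,N(u+\sigma w). \tag{6}$$
For real $a,b$, the mean over $\sigma$ of $|a+\sigma b|$ is $\max(|a|,|b|)$. The mean of the right derivative of $t\mapsto|a+\sigma b+ta|$ at $t=0$ is $|a|\,1_{|a|\ge|b|}$, including when $|a|=|b|$. Average (6) over $u,w,\sigma$ and apply (5) to each $\xi_k$. This gives
$$\gamma'\ge q\left(\tfrac12-2\delta\right). \tag{7}$$

*Step 5: the system.* Take the largest prime $q\equiv3\pmod4$ with $d\le n-1$. The prime number theorem for arithmetic progressions gives $q=(1-o(1))\sqrt n$. Extend $\|\cdot\|$ to $\mathbb R^{n-1}$ by taking its maximum with the $\infty$-norm of the additional coordinates. Extend each $M_{u,w,\sigma}$ by zero.

Put $\theta=1-1/n$, and let $\psi$ be given by Lemma A.2 for $\mathcal S=\{M:\|M\|\le\theta\}$. Define
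$$\varphi_n(x_0,z)=(x_0,\psi(z)),\qquad\mathcal K=\{(x_0,z):\|z\|\le x_0\},\qquad e_0=(1,0). \tag{8}$$
This map is nonexpansive in $|x_0|+\|z\|$ and satisfies (2). The cone has at most $2L+2n=O(n^{3/2})$ facets. The matrix $\partial\varphi_n-(1-\theta)e_0e_0^\top=\operatorname{diag}(\theta,\partial\psi)$ maps $\mathcal K$ into itself, so $\varphi_n$ is strictly admissible.

By Lemma A.1 and density, a certificate at level $\gamma$ yields a sum norm $N$ with $\mu_N(\operatorname{diag}(1,\theta M_{u,w,\sigma}))\le\gamma$. Restrict $N$ to the invariant subspace $\mathbb R^d$. Then (7) gives
$$\gamma\ge\theta q\left(\tfrac12-2\delta\right)=\left(\tfrac12-o(1)\right)\sqrt n .\qquad∎$$

*Remark.* In Step 4, $\|w\|=s\ge\sqrt d$ for all $w\in\mathcal U_-$. If a sum norm satisfies $\|z\|\le N(z)\le D\|z\|$, then (4) gives $D\ge\mathbb EN(u)\ge(1-\delta)\mathbb EN(w)\ge(1-\delta)\sqrt d$. This is the distance estimate mentioned in Section I.

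### D. Proof of Proposition 3.5

The case $n=1$ is immediate.

Let $n=2$. We use the duality behind Lévy's extension theorem [19]. Every centrally symmetric polygon is a sum of segments. Equivalently, every function $\xi\mapsto\max_k|\xi^\top x_k|$ on $\mathbb R^2$ can be written as $\sum_i|\xi^\top y_i|$. Given $\rho>1$, we can therefore approximate $\|\cdot\|$ by a sum norm $N(x)=|Kx|_1$ in which every Jacobian $M$ has norm at most $\rho$.

Suppose that $KM$ is not in the compact convex set $\{PK:\|P\|_1\le\rho\}$. Separation gives vectors $x_1,\dots,x_p$ with
$$\sum_kK_k^\top Mx_k>\rho\sum_l\max_k|K_l^\top x_k|=\rho\sum_iN(y_i).$$
But the left side is at most $\sum_l\max_k|K_l^\top Mx_k|=\sum_iN(My_i)\le\rho\sum_iN(y_i)$. This contradiction shows that a signed certificate exists at level $\rho$.

Let $n=3$, and apply Lemma A.2 to $\mathcal S=\{M\ge0:M\mathbf 1\le\mathbf 1\}$. The resulting map $\varphi$ is admissible. Suppose that $\gamma(\varphi)\le1$. Scale the sum norms of Lemma A.1 so that they are integrals against probability measures on the unit sphere. A weak limit gives a nonzero seminorm $N(x)=\int|\xi^\top x|\,d\nu(\xi)$ with $N(e^{t(M-I)}x)\le N(x)$ for all $M\in\mathcal S$ and $t\ge0$.

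If $M$ is idempotent, letting $t\to\infty$ gives $N(Mx)\le N(x)$. This applies to the maps that overwrite one coordinate by another coordinate or by zero. Hence $N$ takes one value $c>0$ on all nonzero $0/1$ vectors. Convexity and the zeroing maps then give $N(x)=c\max_ix_i$ on $\mathbb R^3_+$.

In particular, $N$ is constant on each face $\{x\in[0,1]^3:x_i=1\}$. Compare its value at the centre of a face with its mean over the four vertices. Equality shows that, for $\nu$-almost every $\xi$, the form $\xi^\top x$ does not change sign on that face. If also $\xi^\top\mathbf 1=0$, its value at $\mathbf 1-e_j$ is $-\xi_j$, so $\xi_j\xi_k\ge0$ for all $j,k$. This is impossible for a unit vector with zero sum.

Thus $\nu\{\xi^\top\mathbf 1=0\}=0$, and $N$ is differentiable at $\mathbf 1$. This contradicts $N=c\max_ix_i$. ∎

### E. Proof of Theorem 4.1

**Part (a).** Let $a,b$ be as in Definition 3.1, let $\|\cdot\|_*$ be the dual norm, and put
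$$\Omega=\{\xi\in\mathcal K^*:\|\xi\|_*\le1\},\qquad\ell=\int_\Omega\xi\,d\xi .$$
We discretize the transport of Lebesgue measure on $\Omega$, as in Ulam's method, and use strictness to absorb the error.

Fix $\eta>0$ so small that $b-\eta\ell\in\mathcal K^*$. For each Jacobian $M$, the matrix
$$A=M-\eta a\ell^\top=(M-ab^\top)+a(b-\eta\ell)^\top$$
is $\mathcal K$-Metzler, and $\|A\|\le\rho:=1+\eta\|a\ell^\top\|$. For $h>0$, the matrix $S=e^{h(A^\top-\rho I)}$ therefore maps $\Omega$ into $\Omega$. Since $\operatorname{tr}A\ge-n\rho$, we have $\det S\ge e^{-2n\rho h}$. The constants in the $O(\cdot)$ terms below do not depend on $M$, $h$ or the indices.

Partition the base $\{\xi\in\mathcal K^*:a^\top\xi=1\}$ into finitely many cells of positive measure and diameter at most $h^2$. Let $\Omega_k$ be the part of $\Omega\setminus\{0\}$ on the rays through the $k$th cell. Define
$$K_k=\int_{\Omega_k}\xi\,d\xi,\qquad m_k=a^\top K_k>0,\qquad\phi(\xi)=(a^\top\xi)\,K_k/m_k\quad\text{for }\xi\in\Omega_k .$$
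Then $|\phi(\xi)-\xi|_2\le h^2a^\top\xi$. Also $|\xi|_2=O(a^\top\xi)$ on $\mathcal K^*$. Put
$$Q_{kl}=\frac1{m_l}\int_{\Omega_k\cap S^{-1}\Omega_l}a^\top S\xi\,d\xi\ \ge0 .$$
A change of variables gives $\sum_kQ_{kl}\le1/\det S$. Moreover,
$$\sum_lQ_{kl}K_l=\int_{\Omega_k}\phi(S\xi)\,d\xi=K_k+h(A^\top-\rho I)K_k+O(h^2m_k).$$
Since $M^\top K_k=A^\top K_k+\eta m_k\ell$, it follows that
$$M^\top K_k=\rho K_k+\frac1h\Big(\sum_lQ_{kl}K_l-K_k\Big)+\eta m_k(\ell+\zeta_k),\qquad\zeta_k=O(h). \tag{9}$$

As $h\to0$, the matrix $G=\sum_lK_lK_l^\top/m_l$ tends to the positive definite matrix $\int_\Omega\xi\xi^\top/(a^\top\xi)\,d\xi$. For small $h$, therefore, $\operatorname{rank}K=n$ and the numbers
$$c_{kl}=1+K_l^\top G^{-1}\zeta_k/m_l$$
lie in $[0,2]$. They satisfy $\sum_lc_{kl}K_l=\ell+\zeta_k$. By (9), the Metzler matrix
$$P=\rho I+\frac{Q-I}{h}+\eta\,(m_kc_{kl})_{k,l}$$
satisfies $KM=PK$ exactly. Its column sums are at most
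$$\rho+\frac{e^{2n\rho h}-1}{h}+2\eta\,a^\top\ell .$$
Letting $h\to0$ and then $\eta\to0$ brings this bound to $2n+1$. Each $K_k$ lies in $\mathcal K^*$, so $\{x:Kx\ge0\}$ contains $\mathcal K$ and is proper.

**Part (b).** Take $c\in(1,2)$ and $\theta\in(0,1)$. For $i=1,\dots,n$, put
$$y_i=\theta e_i+\tfrac{1-\theta}{n}\mathbf 1,\qquad M_i=c\,\mathbf 1y_i^\top-(c-1)I,\qquad M_i'=\eta\,y_i\mathbf 1^\top .$$
Write $x=\sigma\mathbf 1+z$ with $\mathbf 1^\top z=0$, and define $\|x\|=|\sigma|+\frac{c}{2-c}|z|_\infty$. Since
$$M_ix=(\sigma+cy_i^\top z)\mathbf 1-(c-1)z,$$
we have $\|M_i\|\le1$. Choose $\eta>0$ so that $\|M_i'\|<1$ for all $i$. Choose $\omega>0$ smaller than every off-diagonal entry of these $2n$ matrices. Lemma A.2, applied to
$$\mathcal S=\{M:\|M\|\le1,\ \text{off-diag}(M)\ge\omega\},$$
gives a map that is strictly admissible for $\mathbb R^n_+$.

Consider a certificate at level $\gamma$ with proper cone $\mathcal K'$, and put $\ell=K^\top v$. The form $\ell^\top x$ is positive on $\mathcal K'\setminus\{0\}$. By density, every $M\in\mathcal S$ is $\mathcal K'$-Metzler and satisfies $\ell^\top Mx\le\gamma\ell^\top x$ on $\mathcal K'$.

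Replacing $K$ by $-K$ if necessary, some $x\in\mathcal K'$ has $\mathbf 1^\top x=1$. Then $e^{-\eta t}e^{tM_i'}x\to y_i$ as $t\to\infty$, so every $y_i$ lies in $\mathcal K'$. Now sum the inequalities $\ell^\top M_iy_i\le\gamma\ell^\top y_i$. Since $\sum_iy_i=\mathbf 1$ and $|y_i|_2\ge\theta$, we obtain $\gamma\ge cn\theta^2-c+1$. Let $c\to2$ and $\theta\to1$.

**Part (c).** Put $d=n-1$ and $\theta=0.995$, and use construction (8) with $\|z\|=|z|_1$. The resulting map is strictly admissible and satisfies (2). The choice $K=I$, $v=\mathbf 1$ is a signed certificate at level $1$.

Consider a certificate at level $\gamma$ with proper cone $\mathcal K'$. Zero rows of $K$ can be deleted, together with the corresponding entries of $v$ and rows and columns of $P$. Replacing $K$ by $-K$ if necessary, $\mathcal K'$ has an interior point $(x_0,z)$ with $x_0>0$.

Since $d\ge2$, some skew-symmetric $M\in\mathcal S$ and some $t\geq0$ satisfy $e^{tM}z=-z$. Hence $(e^tx_0,-z)\in\mathcal K'$. Adding the two points shows that $e_0\in\operatorname{int}\mathcal K'$, so $Ke_0>0$. Rescale the rows so that $Ke_0=\mathbf 1$, adjusting $v$ and $P$ accordingly. By (2), $P(x)\mathbf 1=\mathbf 1$, and thus $\gamma\ge1$.

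Each matrix $T=e^{t(P(x)-I)}$ is row-stochastic and satisfies $v^\top T\le e^{(\gamma-1)t}v^\top$. Put $r=\gamma+1\ge2$. Jensen's inequality gives
$$\sum_kv_k|(T\zeta)_k|^r\le e^{(\gamma-1)t}\sum_kv_k|\zeta_k|^r\qquad\text{for all }\zeta .$$
So the norm $N(z)=\big(\sum_kv_k|K_k^\top(0,z)|^r\big)^{1/r}$ satisfies, for every $M\in\mathcal S$,
$$\mu_N(M)\le1+\frac{\gamma-1}{r}=\frac{2\gamma}{r}\le2\sqrt{\gamma/r}.$$
By Lemma A.3, after scaling, $|z|_1\le N(z)\le(2e/\theta)\sqrt{\gamma/r}\,|z|_1$.

Let $\epsilon$ be uniform in $\{\pm1\}^d$. Khintchine's inequality $(\mathbb E|a^\top\epsilon|^r)^{1/r}\le\sqrt r\,|a|_2$, followed by Minkowski's inequality with exponent $r/2$, gives
$$d\le\big(\mathbb EN(\epsilon)^r\big)^{1/r}\le\sqrt r\,\Big(\sum_jN(e_j)^2\Big)^{1/2}\le\frac{2e}{\theta}\sqrt{\gamma d}.$$
Thus $\gamma\ge\theta^2d/(4e^2)\ge d/30$. ∎

### F. Proof of Theorem 5.1

Put $\theta=0.995$, and let $\varphi$ be given by Lemma A.2 for
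$$\mathcal S=\Big\{\theta S+\tfrac{1-\theta}{n}\mathbf 1\mathbf 1^\top:\ S\ge0,\ S\mathbf 1\le\mathbf 1\Big\}.$$
This map is strictly admissible for $\mathbb R^n_+$ and the $\infty$-norm.

Suppose that the closed loop satisfies (1). By Lemma A.1, all closed-loop Jacobians have nonpositive matrix measure in some sum norm $\tilde N$. Put
$$E=\{z\in\mathbb R^d:C(z,-z)=0\},\qquad k=\dim E\ge d-m,\qquad N(z)=\tilde N(z,-z,0).$$
For $z\in E$, the controller does not see the variation $(z,-z,0)$. The closed-loop Jacobian maps this vector to $\big((-I+g\partial\varphi(x))(z,-z),\,0\big)$.

Let $M$ be a rank-one operator on $E$ with $\infty$-norm at most $1$. By the Hahn–Banach theorem, it extends to a $d\times d$ matrix with $\|M\|_\infty\le1$ and range in $E$. Let $M_\pm$ be the entrywise positive and negative parts of this matrix, and put
$$S=\begin{bmatrix}M_+&M_-\\M_-&M_+\end{bmatrix}.$$
Then $S\ge0$, $S\mathbf 1\le\mathbf 1$ and $S(z,-z)=(Mz,-Mz)$. The matrix $\mathbf 1\mathbf 1^\top$ annihilates $(z,-z)$. Density of the Jacobians, and continuity of $\tilde N'$ in the direction, now give
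$$N'(z;-z+g\theta Mz)\le0\qquad\text{for all }z\in E .$$
So $\mu_N(M)\le1/(g\theta)$ on $E$. By Lemma A.3, after scaling,
$$|z|_\infty\le N(z)\le\frac{e}{g\theta}|z|_\infty\qquad\text{for all }z\in E. \tag{10}$$

Let $Y$ be uniform on $E\cap[-1,1]^d$, with covariance matrix $V$. By Vaaler's theorem [20], this section has $k$-dimensional volume at least $2^k$. The Gaussian maximizes entropy for a given covariance, so $(2\pi e)^k\det(V|_E)\ge4^k$. The arithmetic–geometric mean inequality then gives
$$\operatorname{tr}V^{1/2}\ge\frac{2k}{\sqrt{2\pi e}} .$$

Each $\xi^\top Y$ is symmetric and log-concave, and so satisfies $\mathbb E(\xi^\top Y)^2\le2(\mathbb E|\xi^\top Y|)^2$ [21]. Hence
$$\mathbb E|\xi^\top Y|\ge\frac{|V^{1/2}\xi|_2}{\sqrt2}\ge\frac1{\sqrt{2d}}\sum_{j=1}^d|\xi^\top V^{1/2}e_j| .$$
Sum this over the linear forms that define $N$. Since $V^{1/2}e_j\in E$, (10) gives
$$\frac{e}{g\theta}\ge\mathbb EN(Y)\ge\frac1{\sqrt{2d}}\sum_jN(V^{1/2}e_j)\ge\frac{\operatorname{tr}V^{1/2}}{\sqrt{2d}}\ge\frac{k}{\sqrt{\pi ed}} .$$
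The claim follows from $e\sqrt{\pi e}/\theta<8$. ∎

### G. Proof of Proposition 5.2

Approximate $\|\cdot\|$ by a polyhedral norm in which every Jacobian $M$ has norm at most $\rho$. The intersection $\Omega$ of its dual unit ball with $\mathcal K^*$ is a polytope, and $e^{t(M^\top-\rho I)}\Omega\subset\Omega$ for $t\ge0$.

Let $0,K_1,\dots,K_p$ be the vertices of $\Omega$. The nonzero vertices generate $\mathcal K^*$, so $\{x:Kx\ge0\}=\mathcal K$. By invariance, $(M^\top-\rho I)K_k$ lies in the tangent cone of $\Omega$ at $K_k$. Hence
$$(M^\top-\rho I)K_k=\sum_{l\ne k}c_{kl}(K_l-K_k)-c_{k0}K_k$$
with all coefficients $c_{kl},c_{k0}\ge0$. These identities say that $KM=PK$ for a Metzler matrix $P$ whose $k$th row sums to $\rho-c_{k0}\le\rho$. ∎
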